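# Uniqueness and Computation of Equilibria in the n-Player Smallest-Request-First Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lee's Bayesian game, in which $n$ players with private demands share $c$ units of a resource, and requests are granted in full or not at all, smallest first. We treat the exact finite game and allow mixed and asymmetric strategies. Suppose that $n\ge3$ and that the demands are i.i.d., with support containing $[0,c/n]$ and a continuous positive density near $c/n$. Suppose also that the request cost is smooth, non-decreasing and convex, with slope below one at $c/n$. We prove that every equilibrium is symmetric and that all equilibria give each demand value the same payoff. For $n\ge6$ the equilibrium distribution of requests is unique. For any common demand distribution, an ascending algorithm finds an $\epsilon$-equilibrium with a number of operations polynomial in $n$ and $c/\epsilon$. Its output converges to the equilibrium whenever the latter is unique. With independent but heterogeneous demands, $4k+2$ players can have $2^k$ equilibria with different payoffs, and computing an equilibrium to inverse-polynomial accuracy is PPAD-hard.

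**Index Terms.** Bayesian game, resource allocation, smallest-request-first, uniqueness of equilibrium, PPAD.

## I. Introduction

A controller that divides bandwidth, storage or computing power among autonomous users sees their requests but not their needs. Serving small requests first is a natural way to discourage greed. Brams and Taylor [2] used this rule to induce equal division of a dollar under complete information.

Lee [1] introduced the Bayesian version with private demands. For two players with exponential demands, he searches among alternating identity-and-flat (AIF) strategies. For many identical players, he replaces the load by a deterministic or Gaussian approximation and builds a strategy from low demands upward. The strategy may enter a chattering regime, in which the payoff is constant. The revised version of [1] notes that, with two players, caps above $c/2$ can be undercut. It claims only approximate optimality on the flat parts of the Gaussian strategy. This leaves open whether the exact game with three or more players makes a definite prediction, and whether that prediction can be computed.

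Similar questions have been studied for auctions and contests. Lebrun [3] proved uniqueness for first-price auctions. Chawla and Hartline [4] ruled out asymmetric equilibria in a class of rank-based auctions with i.i.d. values. Such symmetry is not automatic, as the complete-information all-pay auction shows [5]. Efficient algorithms are known for symmetric first-price auctions [6]. In discrete Tullock contests, identical players admit an approximation scheme while heterogeneous players lead to PPAD-hardness [7]. These results do not cover Lee's game. Here the fate of a request depends on the sizes of all smaller requests, so the equilibrium conditions are integral equations with memory, coupled with the demand constraints.

This paper makes three contributions.

1. For $n\ge3$ players with i.i.d. demands, under Assumptions 1 and 2 below, every equilibrium is symmetric and equilibrium payoffs are unique. For $n\ge6$ the distribution of requests is unique too (Theorem 10).
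2. For any i.i.d. demands, under Assumption 1, we give a fully polynomial approximation scheme whose limits are exact equilibria (Theorem 12).
3. With heterogeneous demands there can be exponentially many equilibria, and no such scheme exists unless PPAD is solvable in polynomial time (Theorem 13).

Uniqueness rests on a maximum principle: the change in a grant probability compares the current change in the request distribution with an average of its earlier changes.

Section II defines the game and derives this principle. Section III treats uniqueness, Section IV the algorithm, and Section V heterogeneous players. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

## II. n-Player Resource Allocation Games

The demands $V_i\in[0,c]$ are independent, with distribution functions $F_i$. Player $i$ observes $V_i$ and chooses a request $X_i\in[0,V_i]$, possibly at random. Let $G_i$ be the distribution function of $X_i$. Requests are ordered from smallest to largest, with ties ordered uniformly at random. A request is granted if it and its predecessors total at most $c$. A request $x$ therefore earns
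$$u_i(x)=x\Pr(x\text{ is granted})-\psi(x).$$
As in [1], requests above the demand are excluded. They never earn more than requesting the demand.

Put $P_i(v)=\sup_{x\le v}u_i(x)$. A profile is an *$\epsilon$-equilibrium* if
$$u_i(X_i)\ge P_i(V_i)-\epsilon\quad\text{almost surely, for all }i.\tag{1}$$
It is an *equilibrium* if $\epsilon=0$, and *symmetric* if all $G_i$ coincide.

We write $e=c/n$ for the equal share and $h(x)=x-\psi(x)$. Requests of at most $e$ are always granted. The first assumption holds throughout.

**Assumption 1.** The cost $\psi$ is convex, non-decreasing and continuously differentiable, with $\psi(0)=0$ and $\psi'(e)<1$.

The second assumption concerns a demand distribution $F$.

**Assumption 2.** The support of $F$ contains $[0,e]$, and $F$ has a continuous positive density in a neighborhood of $e$.

Away from $e$, atoms are allowed. In particular, demands may be censored at $c$.

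### A. Conditional Expected Payoffs

The grant probability and payoff of a player who wins all ties are
$$r_i(x)=\Pr\Big(x+\sum_{j\ne i}X_j\mathbb I(X_j<x)\le c\Big),\qquad p_i(x)=xr_i(x)-\psi(x).\tag{2}$$
The function $r_i$ is non-increasing and left-continuous, so $p_i$ is upper semicontinuous. We have $u_i\le p_i$, and $u_i(y)\ge yr_i(x)-\psi(y)$ for $y<x$. Hence
$$P_i(v)=\max_{x\le v}p_i(x).\tag{3}$$
Following the record-high principle of [1], call $z$ a *record* of $P_i$ if $P_i(y)<P_i(z)$ for all $y<z$.

**Lemma 3.** Every equilibrium has the following properties.

1. $P_i$ is continuous and non-decreasing, $P_i(X_i)=P_i(V_i)$ almost surely, and $p_i=P_i$ on $\operatorname{supp}G_i$.
2. $G_i\ge F_i$, with equality on $[0,e)$. If $G_i>F_i$ on $(a,b)$, then $P_i(a)=P_i(b)$.
3. If $z$ is a record of $P_i$, then $p_i(z)=P_i(z)$ and $G_i(z^-)=F_i(z^-)$.
4. If the equilibrium is symmetric, the request distribution has no atom above $e$.

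### B. A Maximum Principle

From here to the end of Section III, $n\ge3$ and all players have the same demand distribution $F$, which satisfies Assumption 2.

Fix a player and one opponent. Call the other $n-2$ players *bystanders*, and suppose that their request distributions agree with $F$ on $[0,e)$. The room left for the opponent ahead of a request $x$ is
$$Y_x=c-x-\sum_{\text{bystanders }l}X_l\mathbb I(X_l<x).$$
Let $\nu_x$ be the law of $Y_x$ restricted to $[0,x)$. If the opponent's requests have distribution $G$, then
$$1-r(x)=\Pr(Y_x<0)+\int[G(x^-)-G(y)]\,\nu_x(dy).$$
For a function $D$, define
$$\mathcal LD(x)=\int[D(x^-)-D(y)]\,\nu_x(dy).\tag{4}$$
Two players in the same equilibrium have the same bystanders, so
$$p_i(x)-p_j(x)=x\,\mathcal L(G_i-G_j)(x).\tag{5}$$
Next, let $p$ and $\tilde p$ be the payoffs against symmetric profiles $G$ and $\tilde G$ that agree with $F$ on $[0,e)$. Switching the opponents one at a time gives
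$$\tilde p(x)-p(x)=x\,\mathcal L(G-\tilde G)(x),\tag{6}$$
where $\nu_x$ is now a sum of $n-1$ measures of the above form.

**Lemma 4.** The measures in (5) and (6) satisfy the following.

1. For each $b<c$ there is $\gamma>0$ with $\nu_x([0,e))\ge\gamma\,\nu_x([0,x))>0$ for all $x\in(e,b]$.
2. For each $x_0\in(e,c)$ there are $k,\delta>0$ such that $x\nu_x([0,e))\ge8k$ and $x\nu_x((x_0,x))\le k$ for all $x\in(x_0,x_0+\delta]$.
3. If $e<x<c-e$, then $\nu_x((e,x))>0$.

All differences $D$ that we consider vanish on $[0,e)$. Statement 1 thus gives the maximum principle: if $x<c$ and $D(x^-)=\sup_{y<x}D(y)>0$, then $\mathcal LD(x)>0$.

Statement 2 says that recent values of $D$ carry little weight. This can fail at $x_0=e$, which needs a separate argument. Call player $i$ *capped* if $P_i$ is constant on some interval $[e,e+\delta]$ with $\delta>0$.

**Lemma 5.** If two players in an equilibrium are not capped, then for some $\delta>0$ we have $G_i=F$ on $[0,e+\delta]$ for all $i$.

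Appendix A proves Lemmas 3–5.

## III. Uniqueness of Equilibrium Strategies

We first compare two players within one equilibrium.

**Lemma 6.** If $P_i\le P_j$ on $[0,b]$ for some $b<c$, then $P_i=P_j$ and $G_i=G_j$ on $[0,b]$.

**Proposition 7.** Every equilibrium is symmetric.

We then compare two equilibria.

**Proposition 8.** Let $G\ne\tilde G$ be the request distributions of two symmetric equilibria, with $G(e)\ge\tilde G(e)$. Then $G(e)>\tilde G(e)$ and $P=\tilde P$. Moreover, some $b\ge c-e$ in $\operatorname{supp}\tilde G$ satisfies $\tilde P(b)=\tilde P(e)$.

So multiplicity requires a player who asks for almost the whole resource and earns only the payoff of an equal share.

**Proposition 9.** If $n\ge6$, no symmetric equilibrium has a support point $b\ge c-e$ with $P(b)=P(e)$.

Appendix B proves these four statements. Together with the existence statement in Theorem 12, they give our main result.

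**Theorem 10.** Let $n\ge3$, let the demands be i.i.d., and let Assumptions 1 and 2 hold.

1. An equilibrium exists. In every equilibrium all players have the same request distribution $G$, and it has no atom above $c/n$.
2. All equilibria have the same payoff function $P$.
3. The distribution $G$ is unique if $n\ge6$, or if the demands are bounded by a constant smaller than $c-c/n$. In all cases $G$ is determined by its mass at $c/n$.

Demand values with equal payoff may be matched to requests in different ways. When $G$ is unique, there is only one non-decreasing matching, up to null sets. It is a pure strategy if $F$ has no atoms.

**Corollary 11.** Under the hypotheses of Theorem 10, no AIF strategy that caps a positive mass of demands at a level above $e$ is played in equilibrium. If $F$ is continuous on $(e,c)$ and $a=\inf\{x:G(x)>F(x)\}$ lies in $(e,c)$, then $a$ is not a local maximum of the payoff against truthful opponents.

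The Gaussian construction in [1] leaves the identity strategy at a local maximum of that payoff. By Corollary 11, that switching rule does not carry over to the exact game.

## IV. An Ascending Construction Algorithm

Let $n\ge2$, and let $F$ be any common demand distribution on $[0,c]$. Write $V_i=v(Q_i)$, where $v$ is the quantile function and the *rank* $Q_i$ is uniform on $(0,1)$.

Fix an integer $m$ and use the grid of multiples of $\delta=c/m$. For each grid point $x$, take the ranks whose demand lies in $[x,x+\delta)$. If they have probability $w$, cut them into $\lceil nmw\rceil$ equal intervals. This gives $N\le nm+m+1$ *classes*, numbered by rank, each of probability at most $1/(nm)$. Let $v_k$ be the demand of class $k$ rounded down to the grid, and let $K_j$ be the class of player $j$.

Given grid requests $s_1,\dots,s_N$ for the classes, define for $1\le k\le N+1$
$$\pi_k(x)=x\Pr\Big(x+\sum_{j=2}^n s_{K_j}\mathbb I(K_j<k)\le c\Big)-\psi(x).\tag{7}$$
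This is the payoff of $x$ when exactly the classes below $k$ are served first.

The algorithm raises a common target payoff $t$. When a class cannot reach the target, it is frozen together with all lower classes. The idea is related to progressive filling for max-min fairness [8].

**Algorithm 1**

1. Set $s_1=\dots=s_N=0$ and $t=0$. No class is frozen.
2. While some class is not frozen, do the following.
   - If $\pi_k(s_k)\ge t$ for every unfrozen $k$, increase $t$ by $\delta$.
   - Otherwise, let $k$ be the **largest** unfrozen class with $\pi_k(s_k)<t$. If some grid point $x\le v_k$ has $\pi_k(x)\ge t$, set $s_k$ to the smallest such point. If none does, freeze all classes up to $k$.
3. Return the strategy in which class $k$ requests $s_k$.

**Theorem 12.** Let the demands be i.i.d. and let Assumption 1 hold.

1. Algorithm 1 stops after $O(nm^2)$ iterations. It returns a symmetric $3c/m$-equilibrium that is non-decreasing in rank.
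2. Given $F(x^-)$ and $\psi(x)$ on the grid, it uses a number of arithmetic operations polynomial in $n$ and $m$. For rational data it runs in time polynomial in $n$, $m$ and the input length.
3. As $m\to\infty$, every subsequence of outputs has a further subsequence converging pointwise to an exact equilibrium. If the equilibrium distribution $G$ is unique, the outputs converge to its quantile function at every continuity point.

Appendix C contains the proof.

## V. Heterogeneous Players

Identical demand distributions are essential to both preceding theorems.

**Theorem 13.** Let $\psi=0$, and let the demands be independent but not necessarily identically distributed.

1. There is a constant $\kappa$ such that finding a $cn^{-\kappa}$-equilibrium is PPAD-hard. Here $n$ is part of the input and each $F_i$ is given explicitly with finite support.
2. For every $k\ge1$ there is a game with $4k+2$ players, each satisfying Assumption 2, that has $2^k$ pure equilibria with pairwise different payoff profiles.

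The proof, in Appendix D, reduces from the Pure-Circuit problem [9]. A request affects only larger requests, so a feedback loop needs players whose two candidate requests lie on opposite sides of other players' requests. One background player's demand distribution encodes all interactions.

## VI. Examples

The large games in [1] have $n=100$ with exponential demands, or $n=1000$ with Lomax demands and $\psi(x)=0.001x^2$. With demands censored at $c$, they satisfy Assumptions 1 and 2. Each therefore has exactly one equilibrium distribution of requests, and Algorithm 1 converges to it. By Corollary 11, the cap at $17.2763$ found there for the Gaussian model is not an exact equilibrium.

For a small example, take $n=c=3$, $\psi=0$ and demands uniform on $[0,\bar v]$ with $1<\bar v\le3/2$. Theorem 10 gives uniqueness. Against truthful opponents,
$$p(1+t)=(1+t)\Big(1-\frac{9t^2}{2\bar v^2}\Big),\qquad 0\le t\le\bar v-1.$$
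This function is concave, and it is non-decreasing exactly when $\bar v\le(18+3\sqrt{11})/25\approx1.118$. That is the condition under which the equilibrium is truthful.

## VII. Conclusions

With at least three identical players, and under Assumptions 1 and 2, the smallest-request-first game has only symmetric equilibria and a unique payoff function. From six players on, its distribution of requests is unique. An ascending algorithm approximates an equilibrium in polynomial time. Heterogeneous demands can produce exponentially many equilibria and make the computation PPAD-hard.

Two questions remain. For $3\le n\le5$, we have not determined whether the mass at $c/n$ can differ between equilibria. Our hardness proof also leaves open the case of a fixed number of heterogeneous players.

## Appendix A. Proofs of Lemmas 3–5

*Proof of Lemma 3.* For $y>x$ we have $p_i(y)-p_i(x)\le y-x$, so $P_i$ is 1-Lipschitz. Almost surely,
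$$P_i(V_i)=u_i(X_i)\le p_i(X_i)\le P_i(X_i)\le P_i(V_i),$$
so all these terms are equal. The set $\{p_i=P_i\}$ is closed by upper semicontinuity and has full $G_i$-measure. This proves Statement 1.

If $z$ is a record, the maximum in (3) for $v=z$ is attained at $z$. Also $X_i<z\le V_i$ has probability zero, by Statement 1. This proves Statement 3.

We have $G_i\ge F_i$ because $X_i\le V_i$. Every point of $(0,e]$ is a record, since $P_i=h$ there. Hence $G_i=F_i$ on $[0,e)$. If $G_i(x)>F_i(x)$, then $X_i\le x<V_i$ has positive probability, so $P_i$ is constant on a right neighborhood of $x$. Continuity now gives Statement 2.

Suppose that all players have an atom at $x>e$. With positive probability all opponents request $x$, and the last of $n$ such requests is denied. Thus $u_i(x)<p_i(x)$, contrary to the equalities above. ∎

*Proof of Lemma 4.* It suffices to treat one set of bystanders. Let $\lambda$ be the law of the sum of their requests, restricted to the event that each is below $e$. It depends only on $F$ and has support $[0,(n-2)e]$. For $x>e$ and $I\subset[0,x)$,
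$$\nu_x(I)\ge\lambda(c-x-I).$$
Taking $I=(e,x)$ gives Statement 3. Taking $I=(0,e)$ gives a positive, lower semicontinuous function of $x\in(e,c)$. So $\nu_x([0,e))$ is bounded away from zero on compact subsets of $(e,c)$.

For Statement 1 it remains to consider $x=e+t$ with $t$ small. The event $Y_x<x$ forces every bystander's request into $(e-nt,x)$. If every such request lies in $(e-t/n,x)$, then $0\le Y_x<e$. The two intervals differ only below $e$, where the density is continuous and positive. The ratio of their probabilities is therefore bounded, which proves Statement 1.

For each outcome there is a number $y$ such that $Y_x=y-(x-x_0)$ for all $x>x_0$ close to $x_0$. The event $x_0<Y_x<x$ then reads $x<y<2x-x_0$, which fails when $x$ is close enough to $x_0$. By dominated convergence, $\nu_x((x_0,x))\to0$ as $x\downarrow x_0$. This proves Statement 2. ∎

*Proof of Lemma 5.* Let $L$ bound the density near $e$, put $C=2nL$, and define
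$$m_j(t)=\Pr(e-nt<X_j<e+t).$$
For small $t$, the event in (2) can fail at $x=e+t$ only if every opponent requests in this interval. Thus
$$1-r_i(e+t)\le\prod_{j\ne i}m_j(t).\tag{8}$$
Near $e$ we have $P_i\le h$ and $h'>0$. Hence there is $\alpha>0$ such that, for small $t$,
$$\prod_{j\ne i}m_j(t)\le\alpha t\ \Longrightarrow\ P_i(e+t)>P_i(e+t/2)\ \Longrightarrow\ m_i(t/2)\le Ct.\tag{9}$$
The last step holds because $X_i<e+t/2$ then forces $V_i<e+t$.

*Step 1: $m_i(t)=O(t)$ for all $i$.* Let players 1 and 2 be uncapped. Then $G_2(e)=F(e)$, so $m_2(t)\to0$. Also $P_1$ has records $e+t$ with $t$ arbitrarily small, and at these $m_1(t)\le Ct$. For such $t$, (9) gives $m_3(t/2)\le Ct$.

Every player faces at least two of players 1, 2 and 3. So (9), applied at $t/2$, gives $m_i(t/4)\le Ct/2$ for all $i$. Moreover, if $m_i(s)\le2Cs$ for all $i$ at some small $s$, then each product in (9) is at most $4C^2s^2$. The same bound therefore holds at $s/2$. By induction and monotonicity, $m_i(t)\le4Ct$ for all small $t$.

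*Step 2: the functions $P_i$ are strictly increasing near $e$.* By (8) and Step 1, $h(e+t)-P_i(e+t)=O(t^2)$. Choose $\delta$ so small that every interval $[a,b]\subset[e,e+\delta]$ on which some $P_i$ is constant satisfies
$$b-a\le(b-e)/4.$$
Call a maximal nondegenerate interval of constancy of some $P_i$ a *plateau*. A plateau that meets $[e,e+\delta/2]$ lies inside $(e,e+\delta)$.

Let $[a,b]$ be a plateau of $P_i$ with $b\le e+\delta/2$. Since $a$ is a record, $p_i(b)\le p_i(a)$. For small $\delta$ this gives
$$b\,[r_i(a)-r_i(b)]\ge(b-a)r_i(a)-[\psi(b)-\psi(a)]\ge\tfrac12h'(e)(b-a).$$

Suppose that the event in (2) holds at $a$ and fails at $b=e+t$. All opponents then request in $(e-nt,b)$. Either one of them requests in $[a,b)$, or their requests sum to a number in $(c-b,c-a]$. In the latter case the sum is below $(n-1)e$, so some request is below $e$. Given the other requests, it is confined to an interval of length $b-a$. Therefore
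$$r_i(a)-r_i(b)\le(n-1)(4Ct)^{n-2}\Big[\max_j\Pr(a\le X_j<b)+L(b-a)\Big].$$
Since $n\ge3$, for small $\delta$ some $j$ has $\Pr(a\le X_j<b)\ge3L(b-a)$.

Let $b'$ be the last point with $P_j(b')=P_j(b)$. The event $a\le X_j<b$ forces $a\le V_j\le b'$. Hence $b'-a\ge3(b-a)$. So $b$ lies in a plateau $[a',b']$ with $b'-b\ge2(b-a)$.

Start from a plateau $[a_0,b_0]$ with $b_0\le e+\delta/4$ and iterate. The increments $b_k-b_{k-1}$ at least double at each step, so
$$b_k-b_0\le2(b_k-b_{k-1})\le2(b_k-a_k)\le(b_k-e)/2.$$
Thus $b_k\le e+\delta/2$, and the iteration never stops. This contradicts the doubling.

It follows that no plateau meets $[e,e+\delta/8]$. Lemma 3 gives $G_i=F$ there. ∎

## Appendix B. Proofs for Section III

In the first two proofs, $D=G_i-G_j$ and $\Delta=P_i-P_j$. Equation (5) and Lemma 3 give
$$x\mathcal LD(x)\le\Delta(x)\qquad\text{on }\operatorname{supp}G_j.\tag{10}$$
On an interval where $D>0$, the function $P_i$ is constant, so $\Delta$ is non-increasing.

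*Proof of Lemma 6.* We first note:

(∗) No $x\in\operatorname{supp}G_j$ has both $\Delta(x)\le0$ and $D(x^-)=\sup_{y<x}D(y)>0$.

For $x<c$ this follows from (10) and the maximum principle. For $x=c$, the relation $p_j(c)=P_j(c)>0$ forces $\Pr(Y_c=0)>0$, so the same argument applies.

Suppose that $M=\sup_{[0,b]}D>0$. If $M=D(a^-)>D(a)$ for some $a\le b$, then $a$ is an atom of $G_j$, contrary to (∗). So $M=D(a)$ for some $a\le b$. Since $G_j(a)<1$, we can define $z=\inf(\operatorname{supp}G_j\cap(a,c])$.

If $z>a$, then $D$ is positive and non-decreasing on $[a,z)$. Hence $\Delta(z)\le\Delta(a)\le0$, and $z$ violates (∗).

If $z=a$, take support points $x\downarrow a$. Near $a$ we have $D>0$, so $\Delta(x)\le0$. Both $D(x^-)$ and $\sup_{y<x}D(y)$ tend to $M$. By Lemma 4,
$$\mathcal LD(x)\ge\nu_x([0,x))\,(\gamma M-o(1))>0,$$
contrary to (10). We conclude that $D\le0$ on $[0,b]$.

Now suppose that $\Delta$ takes a negative value on $[0,b]$, and let $z$ be the first point where it takes that value. Then $z$ is a record of $P_j$. So $G_j(z^-)=F(z^-)$, which gives $D(z^-)=0$ and $\mathcal LD(z)\ge0$. But then
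$$P_i(z)\ge p_i(z)\ge p_j(z)=P_j(z),$$
a contradiction. Thus $\Delta=0$ on $[0,b]$. Exchanging $i$ and $j$ gives $D\ge0$ there. ∎

*Proof of Proposition 7.* Suppose that $D\not\equiv0$, and put $x_0=\inf\{x:D(x)\ne0\}\in[e,c)$. By (5), $\Delta=0$ on $[0,x_0]$, and Lemma 6 gives $D(x_0)=0$. By the same lemma, we reach a contradiction once we show that $\Delta$ does not change sign on some interval $[x_0,x_0+\delta]$.

If $x_0=e$, Lemma 5 shows that $i$ or $j$ is capped. This gives the claim.

Let $x_0>e$. Take $k,\delta$ from Lemma 4, with $x_0+\delta<c$, and put $M(x)=\sup_{y<x}|D(y)|$. We work on $(x_0,x_0+\delta]$.

If $\Delta(x)>0$, the first point $z$ with $\Delta(z)=\Delta(x)$ is a record of $P_i$. Hence $D(z^-)\le0$, and
$$\Delta(x)\le p_i(z)-p_j(z)=z\mathcal LD(z)\le kM(z).$$
By symmetry, $|\Delta(x)|\le kM(x)$. If $x\in\operatorname{supp}G_j$ and $D(x^-)>0$, then (10) gives $8kD(x^-)-kM(x)\le kM(x)$. So
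$$D(x^-)\le M(x)/4\qquad\text{on }\operatorname{supp}G_j.\tag{11}$$

There are points $a>x_0$, arbitrarily close to $x_0$, with $|D(a)|>M(a)/2$. After exchanging $i$ and $j$ if necessary, assume that $D(a)>0$ along a sequence of such points.

Suppose that $z=\inf(\operatorname{supp}G_j\cap(a,c])<x_0+\delta$. If $z>a$, then $D$ is non-decreasing on $[a,z)$, so $D(z^-)>M(z)/2$. If $z=a$, then $D(x^-)>M(x)/2$ at support points $x>a$ close to $a$. Both contradict (11).

Letting $a\downarrow x_0$ shows that $G_j$ is constant on $(x_0,x_0+\delta)$. Thus $D>0$ there, and $\Delta\le0$ on $[x_0,x_0+\delta]$. ∎

*Proof of Proposition 8.* Now put $D=G-\tilde G$ and $\Delta=\tilde P-P$. The function $D$ is continuous on $[e,c]$, and $D(c)=0$. By (6),
$$\Delta\ge x\mathcal LD\ \text{ on }\operatorname{supp}G,\qquad\Delta\le x\mathcal LD\ \text{ on }\operatorname{supp}\tilde G.\tag{12}$$
If $D(a)>0$ and $b$ is the first zero of $D$ after $a$, then $b\in\operatorname{supp}\tilde G$ and $P$ is constant on $[a,b]$. Therefore
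$$\Delta(a)\le\Delta(b)\le-b\int D\,d\nu_b.\tag{13}$$

*Case 1: $D(e)=0$.* We show that $D\not\equiv0$ is impossible. Let $x_0=\inf\{x:D(x)\ne0\}$. Call $a$ a *peak* if $|D(a)|>|D(y)|$ for all $y<a$. Peaks accumulate at $x_0$ from the right. By symmetry, assume that positive peaks do.

A positive peak lies in $\operatorname{supp}G$, so (12) gives
$$\Delta(a)\ge aD(a)\nu_a([0,e))>0.$$
It suffices to prove that $D\ge0$ on some interval $[0,x_0+\delta]$. Indeed, (13) then gives $\Delta(a)\le0$ for a positive peak in that interval.

Suppose that $x_0>e$, and take $k,\delta$ from Lemma 4. A positive peak $a<x_0+\delta$ has $\Delta(a)\ge8kD(a)$. If the next zero $b$ were at most $x_0+\delta$, then (13) would give $\Delta(a)\le kD(a)$, since $D\ge-D(a)$ on $[0,b]$. So $D>0$ on $[a,x_0+\delta]$. Now let $a\downarrow x_0$.

Suppose that $x_0=e$. By Lemma 5, the players are capped in one of the two equilibria. Thus $\Delta$ has one sign on some interval $[e,e+\delta]$, and the positive peaks show that $\Delta\ge0$. If $D$ had a negative minimum on this interval, the first minimizer $z$ would lie in $\operatorname{supp}\tilde G$. The maximum principle would give $\mathcal LD(z)<0$, contrary to (12).

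*Case 2: $D(e)>0$.* Apply (13) with $a=e$. Since $\Delta(e)=0$ and $D\ge0$ on $[0,b]$, both inequalities are equalities. So $P$ and $\tilde P$ are equal and constant on $[e,b]$, and $\nu_b((e,b))=0$. Lemma 4 gives $b\ge c-e$.

For $x>b$ we have $Y_x<e$, so the values of $D$ on $[e,b]$ do not enter $\mathcal LD(x)$. Replace those values by zero. The argument of Case 1, with $x_0\ge b>e$, then gives $D=0$ on $[b,c]$. By (6), $p=\tilde p$ on $(b,c]$. Hence $P=\tilde P$. ∎

*Proof of Proposition 9.* Scale so that $e=1$ and $c=n$. Suppose that $b\ge n-1$ is such a point, and put $w=n-b$ and $q=r(b)$. Then $p(b)=h(1)$ and $p\le h(1)$ on $[1,b]$.

The first relation gives $bq-1=\psi(b)-\psi(1)\ge0$. The second gives $q<1$, since $h'(1)>0$. For $1<x<b$, convexity of $\psi$ yields
$$xr(x)\le1+\psi(x)-\psi(1)\le1+\frac{x-1}{b-1}(bq-1).$$
Equivalently,
$$\frac{1-r(x)}{1-q}\ge\frac{b-b/x}{b-1}.\tag{14}$$

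We bound the left side at $x=b-n/2$, using the classical Poisson comparison for new-better-than-used renewal times [10]. Let $Z_1,Z_2,\dots$ be independent copies of $X\mathbb I(X<b)$. Cut this sequence into blocks, each ending when its sum first exceeds $w$. Let $\tau_1,\tau_2$ be the first two block lengths.

The function
$$\Lambda(k)=-\ln\Pr(Z_1+\dots+Z_k\le w)$$
is non-decreasing and superadditive. Also $\lambda:=\Lambda(n-1)=\ln(1/q)\le\ln b$. In distribution, $\tau_l=\min\{k:\Lambda(k)\ge E_l\}$ for independent unit exponentials $E_l$. Hence
$$\Pr(\tau_1+\tau_2\le n-1)\le\Pr(E_1+E_2\le\lambda)=1-q-q\lambda.$$

If fewer than two blocks end among the first $n-1$ terms, the requests below $x$ total at most $w+x+w=n-x$. Therefore
$$\frac{1-r(x)}{1-q}\le1-\frac{\lambda}{\exp(\lambda)-1}\le1-\frac{\ln b}{b-1}.$$
With (14), this gives $b/x\ge1+\ln b\ge1+\ln5>2.6$. But $b/x\le1+n/(n-2)\le2.5$ for $n\ge6$. ∎

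*Proof of Corollary 11.* The first claim follows from Theorem 10. For the second, let $p^F$ be the payoff against truthful opponents. The function $G-F$ has positive peaks $x\downarrow a$, and they lie in $\operatorname{supp}G$. By (6) and the maximum principle,
$$p^F(x)>p(x)=P(x)\ge p(a)=p^F(a).\qquad∎$$

## Appendix C. Proof of Theorem 12

The function $\pi_k$ depends only on $s_1,\dots,s_{k-1}$ and is non-increasing in each of them. An opponent belongs to a given class with probability at most $1/(nm)$. Therefore changing one $s_l$ changes $\pi_k$ by at most $\delta$, and
$$\pi_k-\delta\le\pi_{k+1}\le\pi_k.$$

**Invariants.** Let $t_k$ be the current target if $k$ is unfrozen, and the target at its freezing otherwise. Then $t_k$ is non-decreasing in $k$. Throughout the algorithm:

- (a) $\pi_k(x)<t_k$ for all grid points $x<s_k$;
- (b) $\pi_k(s_k)\ge t_k-\delta$;
- (c) $s_1\le\dots\le s_N$.

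By (a), each move raises a request. Such a move can only lower the functions $\pi_l$, so (a) persists.

The quantity $\pi_l(s_l)-t_l$ falls only when $t$ rises or a lower class moves. By the choice of $k$ in the algorithm, it is non-negative just before either event, and it falls by at most $\delta$. This proves (b).

When a class $k<N$ moves, $\pi_k(s_{k+1})\ge\pi_{k+1}(s_{k+1})\ge t$. So its new request is at most $s_{k+1}$, which proves (c).

**Running time.** There are at most $Nm$ moves and $N$ freezings. The target rises only when $t\le c$. Each $\pi_k$ is computed by $n-1$ convolutions on the grid. For rational data, all numbers have polynomial length.

**Accuracy.** Let $\underline u(x)$ be the payoff against the output of a player who loses all ties. For a grid point $x$ we have $\underline u(x)=\pi_l(x)$, where $l$ is the least index with $s_l>x$, or $N+1$ if there is none. For $x=s_k$ this gives
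$$\underline u(s_k)\ge\pi_{l-1}(s_{l-1})-\delta\ge t_k-2\delta.$$

Let $k'\ge k$ be the class whose failure froze $k$. Consider a grid point $x\le v_k$, with $l$ as above. If $l\le k'$, then (a) gives $\pi_l(x)<t_l\le t_k$. If $l>k'$, then $\pi_l(x)\le\pi_{k'}(x)<t_k$, because $x\le v_{k'}$ and $\pi_{k'}$ has not changed since the freezing.

Finally, $p(y)\le\underline u(x)+\delta$ for $y\in(x,x+\delta]$. So every demand $V$ in class $k$ satisfies
$$P(V)\le t_k+\delta\le\underline u(s_k)+3\delta.\tag{15}$$
This proves Statements 1 and 2.

**Limits.** View the output for grid size $m$ as a non-decreasing function $s^m$ of rank. By Helly's theorem, pass to a subsequence converging pointwise to a non-decreasing $s\le v$. Let $r,p,P$ refer to $s$, and let $r^m,P^m$ refer to $s^m$.

For $y<x$, Fatou's lemma gives $\liminf r^m(y)\ge r(x)$. Hence $\liminf P^m\ge P$. Define
$$\rho(q)=\Pr\Big(s(q)+\sum_{j=2}^n s(Q_j)\mathbb I(Q_j<q)\le c\Big)\le r(s(q)).$$
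A player of rank $q$ who loses all ties is preceded by every lower rank. The upper limit of his grant probability is thus at most $\rho(q)$. By (15), for almost every $q$,
$$P(v(q))\le s(q)\rho(q)-\psi(s(q))\le p(s(q))\le P(v(q)).$$
All these terms are equal.

If $s$ were constant on an interval at a level above $e$, we would have $\rho(q)<r(s(q))$ in its interior. This is impossible. So ties above $e$ have probability zero, and $u(s(q))=p(s(q))=P(v(q))$ almost everywhere. Thus $s$ is an equilibrium.

If $G$ is unique, every subsequential limit agrees with its quantile function at all continuity points. ∎

## Appendix D. Proof of Theorem 13

**Threshold networks.** An instance of Pure-Circuit consists of variables and gates, with each variable the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
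- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [9, Theorem 2.1].

A *threshold network* has $m$ nodes, each *short* or *long*. Node $i$ has a threshold $\theta_i\in\{\frac13,\frac12,\frac23\}$ and one or two inputs $j\to i$ of the opposite kind. Put
$$\ell_i(\sigma)=\pm\Big(\sum_{j\to i}\sigma_j-\theta_i\Big),$$
with the plus sign for short nodes and the minus sign for long nodes. A *solution* is a vector $\sigma\in[0,1]^m$ with $\sigma_i=1$ whenever $\ell_i\ge\frac16$, and $\sigma_i=0$ whenever $\ell_i\le-\frac16$.

Represent circuit variables by short nodes, and read values in $(0,1)$ as $\bot$. For NOR, feed both inputs into a long node, and feed that node into the output. For PURIFY, pass the input through a long, a short and a long node, and feed the last node into both outputs. The two PURIFY outputs have thresholds $\frac13$ and $\frac23$. All other thresholds are $\frac12$. Every solution of this network solves the circuit.

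**The game.** Let $M=\max(m,M_0)$, where $M_0$ is a sufficiently large absolute integer. Constants in $O(\cdot)$ are absolute unless stated otherwise. Set
$$A=M^{10},\quad B=M^4,\quad c=2A+2B,\quad\gamma=M^{-3},\quad\eta=M^{-13},$$
$$\mu_S=M^{-18},\quad\mu_L=M^{-28},\quad\epsilon=M^{-22}.$$

Consider the *positions* $A+2k+8Mk^2$, for $1\le k\le2m$. The sum of two positions is even, and it determines the pair. In increasing order, assign distinct positions $a_i$ to the long nodes, then $a_i$ to the short nodes, then $b_i$ to the long nodes. For a short node put $b_i=a_i+1$.

Call $a_i,b_i$ the *options* of node $i$. List all options as $x_1<\dots<x_{2m}$, and put $x_0=A$. The options lie in $[A+2,A+B-1]$. Let $z_i=A-(m+1-i)B$ for $0\le i\le m$.

There are $n=m+2$ players.

- Node player $i\in\{1,\dots,m\}$ has demand $z_i$ with probability $\eta$, demand $b_i$ with probability $\mu_i$, and demand 0 otherwise. Here $\mu_i=\mu_S$ for short nodes and $\mu_i=\mu_L$ for long nodes.
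- Player 0 has demand $z_0$ or 0, each with probability $\frac12$.
- Player $m+1$ has demand $W\in[0,(m+3)B]$, specified through $T(s)=\Pr(W\le c-s)$.

For each edge $j\to i$, put $a_i+a_j$ in a set $\mathcal S$ if $i$ is short, and put $b_i+a_j$ in $\mathcal S$ if $i$ is long. Let $T$ be a non-increasing, left-continuous step function that equals 1 up to $A+z_0$, vanishes beyond $c$, and satisfies
$$\begin{aligned}
T(x+z_0)&=t_k&&\text{for }x\in(x_{k-1},x_k],\\
T(x_k+z_i)&=\tfrac12-\gamma\big(2mi+k+\mathbb I(x_k\in\{a_i,b_i\})\big)&&\text{for }1\le i\le m,\\
T(s)&=\tfrac14-\gamma\,|\{d\in\mathcal S:d<s\}|&&\text{for integers }2A<s<c.
\end{aligned}$$
Beyond $x_{2m}+z_0$, let $T$ jump only at points of $\mathbb Z+\frac12$. The values in the last two lines lie in $(0,\frac12)$ and are non-increasing in the argument. We choose the $t_k$ next.

In the *nominal profile* $\sigma$, everybody requests his demand, except that player $j$ with demand $b_j$ requests $b_j$ with probability $\sigma_j$ and $a_j$ otherwise. Three requests of size at least $z_0-1$ never fit together, while any one request fits with $W$. So a node player's request $x_k$, if not tied, is granted with the following probability.

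- It is $(1+t_k)/2$ if no positive request of another node player precedes it.
- It is $T(x_k+y)/2$ if exactly one such request $y$ precedes it.
- It is 0 otherwise.

Let $\hat p_i(x_k;\sigma)$ be the resulting payoff to the owner $i$ of $x_k$. Put
$$\eta'=\tfrac12\eta(1-\eta)^{m-2},\qquad\lambda_i=A+1+2miA\eta'\gamma.$$
Let $\sigma^i$ split the total $\theta_i$ equally among the inputs of $i$ and vanish elsewhere. Define $t_k$ by
$$\hat p_i(x_k;\sigma^i)=\lambda_i.\tag{16}$$
This is a linear equation in $t_k$ alone. Node players have positive demand with probability $O(\eta)$, so
$$x_k(1+t_k)/2=A+1+O(M^{-2}).\tag{17}$$
Hence $1>t_1>\dots>t_{2m}>\frac12$, and $T$ exists. The game can be written down in polynomial time.

Fix an $\epsilon$-equilibrium.

**Step 1: requests are close to nominal values.** Player $m+1$ is always served, since $(m+3)B<c/n$. So he requests within $\epsilon$ of his demand.

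A node player with positive demand can earn $z_1-O(M^{-2})$ by requesting $z_1$. He therefore requests more than $z_0$. It follows that player 0 is always served, and also requests within $\epsilon$ of his demand.

Put $p^0(x)=x(1+T(x+z_0))/2$. For a node player and $2\epsilon\le x\le x_{2m}$,
$$p^0(x)-O(M^{-2})\le u_i(x)\le p^0(x-2\epsilon)+O(M^{-2}).$$
The function $p^0$ equals $x$ up to $A$. On $(x_{k-1},x_k]$ it rises with slope at least $\frac34$ to the value in (17). Thus demand $z_i$ requests in $[z_i-0.1,z_i]$, and demand $b_i$ requests in the *window* $[x_k-0.1,x_k+2\epsilon]$ of some option.

The sum of two such requests, allowing also for the shading of $W$, stays within less than $\frac12$ of its nominal integer value. Suppose that no opponent requests in the window of $x_k$. By the placement of the jumps of $T$, the request $x_k$ is then granted with the probability listed above, with all requests rounded to their nominal values. No request in the window is granted with higher probability.

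**Step 2: each player uses only his own options.** Opponents with demands $b_j$ affect a payoff by $O(Am\mu_S)=O(M^{-7})$. If their requests are replaced by zero, the payoff of player $i$ at $x_k$ becomes
$$\tilde p_i(x_k)=x_k\Big[(1-\eta)^{m-1}\frac{1+t_k}2+\eta'\sum_{1\le j\le m,\ j\ne i}T(x_k+z_j)\Big].$$
For the owner $o$ of $x_k$, this is $\lambda_o+O(M^{-7})$ by (16). For $i\ne o$,
$$\tilde p_i(x_k)-\tilde p_o(x_k)=x_k\eta'\gamma\,[2m(i-o)-1].$$
Consequently $\tilde p_i(x_k)=\lambda_i-A\eta'\gamma+O(M^{-7})$.

Since $A\eta'\gamma\ge M^{-6}/3$, player $i$ uses only the windows of $a_i$ and $b_i$. Let $\sigma_i$ be the probability that he uses the latter, given demand $b_i$. By Step 1, each of his options $x_k$ earns exactly $\hat p_i(x_k;\sigma)$. No request in its window earns more than this plus $2\epsilon$.

**Step 3: $\sigma$ solves the network.** Put $g_i(\sigma)=\hat p_i(b_i;\sigma)-\hat p_i(a_i;\sigma)$. We compute its derivatives in four cases.

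- *$i$ and $j$ are short.* Here $\partial_jg_i=0$. If the options of $j$ are above those of $i$, they have no effect. If they are below, then $T(x+a_j)=T(x+b_j)$ for $x\in\{a_i,b_i\}$, because $x+a_j\notin\mathcal S$.
- *$i$ is short and $j$ is long.* The request $a_j$ precedes both options of $i$, and $b_j$ precedes neither. By (17),
$$\partial_jg_i=\tfrac12\mu_L\big[a_iT(a_i+a_j)-b_iT(b_i+a_j)+O(1)\big]=\tfrac12\mu_L\big[A\gamma\,\mathbb I(j\to i)+O(B)\big].$$
- *$i$ is long and $j$ is short.* Only the payoff at $b_i$ is affected, and
$$\partial_jg_i=\tfrac12\mu_S\big[b_iT(b_i+b_j)-b_iT(b_i+a_j)+O(1)\big]=-\tfrac12\mu_S\big[A\gamma\,\mathbb I(j\to i)+O(B)\big].$$
- *$i$ and $j$ are long.* Here $\partial_jg_i=O(A\mu_L)=O(\mu_S)$.

We have $g_i(\sigma^i)=\ell_i(\sigma^i)=0$ and $mB/(A\gamma)\le M^{-2}$. The mean value theorem gives
$$g_i(\sigma)=\tfrac12\mu A\gamma\,\big[\ell_i(\sigma)+O(M^{-2})\big],\tag{18}$$
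where $\mu=\mu_L$ for short $i$ and $\mu=\mu_S$ for long $i$.

Since $\mu A\gamma\ge M^{-21}$, the inequality $\ell_i\ge\frac16$ implies $g_i>3\epsilon$, and hence $\sigma_i=1$. Likewise, $\ell_i\le-\frac16$ implies $\sigma_i=0$. So $\sigma$ solves the network. As $\epsilon/c\ge M^{-33}$, this proves Statement 1.

**Many equilibria.** Take $k$ disjoint directed 4-cycles of alternating long and short nodes, with all thresholds $\frac12$. Read from a long node, each cycle has the solutions $(1,1,0,0)$ and $(0,0,1,1)$. This gives $2^k$ solutions $\sigma\in\{0,1\}^{4k}$, each with $|\ell_i|=\frac12$ for all $i$.

Apply the payoff estimates of Steps 1–3 to the corresponding nominal profile, with $\epsilon=0$. Players 0 and $m+1$ are always served. For a node player's prescribed positive request $x$, the grant probability is constant on $[x-0.1,x]$ and exceeds $\frac12$. Every feasible request outside this interval is worse by a fixed positive margin. So each of these profiles is an equilibrium.

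For a long node $i$, we have $\hat p_i(a_i;\sigma)=\lambda_i+O(m\mu_S)$. By (18), $P_i(b_i)$ differs by about $\mu_SA\gamma/4$ between the two solutions of its cycle. The payoff profiles are therefore pairwise different.

Finally, mix every $F_i$ with weight $\zeta$ of the uniform distribution on $[0,2e]$, and let the new demand values be requested truthfully. Since $2e<z_0-1$ and $W<e$, each $F_i$ now satisfies Assumption 2. Payoffs change by $O(\zeta)$, with constants depending on the game.

The grant probability was constant on $[0,2e]$, on $[0,z_0]$ for player 0, and on the intervals $[x-0.1,x]$ above. The new requests have bounded densities, so on these intervals it is now Lipschitz with constant $O(\zeta)$. For small $\zeta$, the payoff still increases on each interval, and all the margins remain positive. The $2^k$ profiles thus remain equilibria with different payoffs. ∎
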